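\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\LOG}{\mathrm{LOG}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\anc}{anc}
\DeclareMathOperator{\desc}{desc}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{argmin}

\title{\Large\bfseries A nearly linear-time algorithm for hierarchical sparsity
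on arbitrary directed acyclic graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A directed acyclic graph is a compact way to specify which variables may enter a
statistical model only after others. The convex penalties that enforce such a
hierarchy are defined by the transitive closure of the graph, which can be
quadratically larger, and existing algorithms for general graphs pay for this
closure. We show that this cost is avoidable. For every graph with $m$ nodes and
edges and $d$ variables, we evaluate the proximal operator of the Latent
Overlapping Group lasso in time $\tilde O(d+m/\eps^2)$, without forming the
groups. The guarantee is componentwise: for some weights within a factor
$e^{\pm\eps}$ of the given ones, the output has exactly the support and signs of
the proximal point, and matches each of its coordinates within the same factor.
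The bound does not depend on the depth or width of the graph, or on how the
groups overlap. A similar result holds for the group lasso with overlaps.
Conversely, a polynomial improvement in the dependence on $\eps$ would improve
Cohen's 1997 bound for estimating the sizes of the groups, and a subquadratic
algorithm with logarithmic dependence on $1/\eps$ would give a subquadratic
algorithm for orthogonal vectors.
\end{abstract}

\section{Introduction}
Sparse estimators are often required to respect an order among the variables. An
interaction should be selected only together with its main effects, and a topic
only together with the more general topics above it
\cite{zhao,jenatton,yanbien}. Such requirements are described by a Directed
Acyclic Graph (DAG) and imposed through a group penalty. Zhang, Liu and Davanloo
Tajbakhsh \cite{source} set out to make one of these penalties, the Latent
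Overlapping Group (LOG) lasso of \cite{jacob}, usable on very large DAGs, and to
understand how the graph affects the cost of its proximal operator. They gave a
linearly convergent splitting method, each iteration of which visits every pair
formed by a node and one of its ancestors. In this paper we show that, at any
fixed accuracy, the \emph{entire} computation can be done in time nearly linear
in the size of the DAG. On a sparse graph with large groups, this is
asymptotically less than the cost of one such iteration. We first recall the
model and the penalties, and then specify the notion of accuracy.

\subsection{Hierarchical structured sparsity}
Let $\cD$ be a DAG with nodes $1,\dots,N$ and edge set $\mathcal E$, and let
$m=N+|\mathcal E|$ be its size. The coordinates of $\beta\in\R^d$ are partitioned
into $N$ nonempty blocks, one per node. We write $\anc(v)$ and $\desc(v)$ for the
ancestors and the descendants of $v$, both including $v$. A vector obeys the
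\emph{strong hierarchy} if all ancestors of a nonzero block are nonzero.

\subsection{Group lasso with overlaps and Latent Overlapping Group lasso}
Two convex penalties are used for this purpose \cite{yanbien}. Each assigns a
group $g_v$ and a weight $w_v>0$ to every node. The Group Lasso (GL) takes
$g_v=\desc(v)$, and LOG takes $g_v=\anc(v)$:
\begin{align*}
\Omega^w_{\GL}(\beta)&=\sum_v w_v\norm{\beta_{g_v}},\\
\Omega^w_{\LOG}(\beta)&=\min\Big\{\sum_v w_v\norm{\nu^{(v)}}:\
\sum_v\nu^{(v)}=\beta,\ \ \nu^{(v)}\text{ is supported on }g_v\Big\}.
\end{align*}
Let $|g_v|$ be the number of variables in $g_v$, and let $n=\sum_v|g_v|$. With one
variable per node, $n$ is the size of the transitive closure of $\cD$. It can be
of order $m^2$ even when $\cD$ has only three layers.

\subsection{Proximal operator of the LOG penalty}
Proximal methods for $\min_\beta\cL(\beta)+\lambda\Omega(\beta)$, where $\cL$ is a
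smooth loss, access the penalty through
\begin{equation}\label{eq:prox}
\prox_{\lambda\Omega}(b)=\argmin_\beta\Big\{\tfrac12\norm{\beta-b}^2
+\lambda\Omega(\beta)\Big\}.
\end{equation}
Since the purpose of the penalty is selection, a small objective error in
\eqref{eq:prox} is not a satisfactory guarantee: it says nothing about which
coordinates vanish. We use a stronger one. Write $a\approx_\eps a'$ if $a=e^ta'$
for some $|t|\le\eps$, and read this coordinatewise for vectors.

\begin{definition}\label{def:sol}
A vector $\beta$ is an \emph{$\eps$-solution} of \eqref{eq:prox} for
$\Omega^w_{\LOG}$ if there are weights $\tilde w\approx_\eps w$ such that
$\tilde\beta=\prox_{\lambda\Omega^{\tilde w}_{\LOG}}(b)$ satisfies
\[
\beta\approx_\eps\tilde\beta\qquad\text{and}\qquad
b-\beta\approx_\eps b-\tilde\beta .
\]
\end{definition}

An $\eps$-solution has exactly the support and the signs of $\tilde\beta$. In
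particular, it has the true support whenever that support is stable under such
changes of the weights. It is also nearly optimal. If $f_w$ denotes the objective
of \eqref{eq:prox}, then
$f_w(\beta)\le e^{2\eps}f_{\tilde w}(\tilde\beta)\le e^{3\eps}\min f_w$.

\begin{remark}
Some tolerance in the weights is natural on a large DAG. The customary weights are
$w_v=|g_v|^{1/2}$, and merely computing them exactly in time $m^{2-\gamma}$ for
some $\gamma>0$ would contradict the strong exponential time hypothesis
\cite{borassi}. To our knowledge, the best bound for approximating them is
Cohen's $O(m\eps^{-2}\log m)$ \cite{cohen}. Our algorithm solves the whole
proximal problem within logarithmic factors of that time.
\end{remark}

\subsection{Contributions}
1. For every DAG, all weights and all data, we compute an $\eps$-solution for LOG
in time $\tilde O(d+m\eps^{-2})$ with high probability (Theorem~\ref{thm:log}).
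No error bound constant, condition number or overlap parameter appears.

2. The same method evaluates the proximal operator of GL in the same time, up to
an extra additive error whose cost is polylogarithmic (Theorem~\ref{thm:gl}).

3. The errors do not accumulate in the proximal gradient method. Hence a fixed
$\eps$ suffices for learning with any smooth convex loss, at the price of a factor
$e^{O(\eps)}$ on the penalty (Theorem~\ref{thm:learn}).

4. Computing an $\eps$-solution is at least as hard as estimating the number of
ancestors of every node (Theorem~\ref{thm:hard}). Unless the orthogonal vectors
problem has a subquadratic algorithm, a nearly linear dependence on $m$ therefore
forces a polynomial dependence on $1/\eps$.

\subsection{Related work}
Finite algorithms are known for special graphs: trees for GL \cite{jenatton} and
paths for LOG \cite{yanbien}. The $\ell_\infty$ variant of GL, which is a
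different penalty, reduces to network flow \cite{mairal}. For LOG on general DAGs,
the available methods include block coordinate descent \cite{obozinski}, cyclic
projections and a dual Newton method \cite{villa}, path-based block descent
\cite{yanbien}, and the splitting method of \cite{source}. One pass of any of them
can cost order $n$. The linear rate in \cite{source} also involves an error bound
constant that is obtained by compactness and is not estimated. Active set and
dimension reduction techniques \cite{bachhkl,villa,bai} help when the solution is
very sparse. We know of no earlier bound that is subquadratic in $m$ for all DAGs
and all data, for either penalty.

After squaring its variables, the dual of the LOG proximal problem is a concave
maximization under packing constraints. Width-independent methods for problems of
this kind are developed in \cite{dfo}; see \cite{young,dk} for the linear case.
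The methods of \cite{dfo} control the objective value, and each of their
iterations multiplies by the constraint matrix, which here is the transitive
closure.

Our proof builds on several known ideas. Estimating sums over reachable sets by
minima of exponential variables is due to Cohen \cite{cohen}, and sketches of
ancestor sets have been used for scheduling \cite{liu}. The variational forms of
the two penalties are standard \cite{bach,obozinski}. Adding regularizers centered
at earlier outputs in order to make gradients small is the recursive
regularization of \cite{allenzhu}; see also \cite{davis,foster}. We use $\ell_1$
regularizers, in the manner of Ekeland's principle \cite{ekeland}. Our mirror map
is a variant of the $\mathrm{EG}^{\pm}$ update \cite{kivinen}. Multiplicative
updates that are faster in one direction than in the other appear in \cite{ak},
and querying the gradient at a corrected iterate appears in \cite{cutkosky}. What
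is new here is a method that reaches stationarity in \emph{every} coordinate, for
an objective with unbounded gradients, from gradient estimates that are only
accurate within a constant factor.

\medskip
\noindent\textbf{Notation.} The Euclidean norm is $\norm{\cdot}$, and $\beta_g$ is
$\beta$ with the entries outside $g$ set to zero. Vector inequalities are
coordinatewise, $\sign(0)=0$, $1/0=\infty$ and $1/\infty=0$. The notation
$\tilde O$ hides the logarithmic factors displayed in the theorems. Arithmetic,
elementary functions and random sampling have unit cost. All our formulas multiply
each block of $b$ by a scalar and depend on the block only through its norm. We
therefore write them for one variable per node; the general case adds $O(d)$ time.

\medskip
Section~\ref{sec:alg} derives the algorithm and Section~\ref{sec:conv} analyzes
it. Section~\ref{sec:app} treats learning and the converse result, and
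Section~\ref{sec:end} concludes. The proofs are in the appendices.

\section{Evaluating the proximal operator without forming the groups}
\label{sec:alg}
In this section $\lambda$ is absorbed into the weights. Let $A_{iv}=1$ if
$i\in g_v$, and $A_{iv}=0$ otherwise. This matrix is never formed. We replace the
$n$ latent variables by one multiplier per node. For $\mu\in\R^N_+$, define
\begin{equation}\label{eq:Q}
u_i(\mu)=\frac{b_i}{1+(A\mu)_i},\qquad Q_v(\mu)=\sum_{i\in g_v}u_i(\mu)^2 .
\end{equation}
The following optimality condition is well known; cf.\ \cite{obozinski,villa}.

\begin{lemma}\label{lem:kkt}
If $Q_v(\mu)\le w_v^2$ for all $v$, with equality whenever $\mu_v>0$, then
$\prox_{\Omega^w_{\LOG}}(b)=b-u(\mu)$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:basic}.\end{proof}

Thus a vector $\mu$ that meets each of these $N$ conditions with small relative
error is exactly optimal for nearby weights. To find one, fix a small $\delta>0$
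and consider, for $x>0$,
\begin{equation}\label{eq:F}
F(x)=\sum_v(x_v-\delta\log x_v)\pm\sum_i\frac{b_i^2}{1+(A\mu)_i}.
\end{equation}
For LOG we take the plus sign and $\mu_v=x_v/w_v^2$. For GL we take the minus sign
and $\mu_v=w_v^2/x_v$. In both cases
\begin{equation}\label{eq:load}
\nabla F(x)=\one-\ell(x),\qquad
\ell_v(x)=\frac{\mu_vQ_v(\mu)+\delta}{x_v}.
\end{equation}
We call $\ell_v$ the \emph{load} of $v$. The goal is a point at which
$\ell(x)\approx_\eps\one$. Put $U=\norm b^2+\delta$.

\begin{lemma}\label{lem:load}
The function $F$ is convex, and the following hold for $x,x'>0$ and $t\ge0$.
\begin{enumerate}
\item[(a)] $\delta\le x_v\ell_v(x)\le U$.
\item[(b)] If $x'\approx_tx$, then $\ell(x')\approx_{4t}\ell(x)$.
\item[(c)] For LOG: if $x'\ge e^{-t}x$, then $\ell(x')\le e^{2t}\ell(x)$.
\item[(d)] For GL: let $x'\approx_tx$. If $x'_v=e^tx_v$, then
$\ell_v(x')\le\ell_v(x)$. If $x'_v=e^{-t}x_v$, then $\ell_v(x')\ge\ell_v(x)$.
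\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:basic}.\end{proof}

There are three obstacles. The first is that the loads are expensive to compute.
Sums cannot be propagated along the edges of $\cD$, because an ancestor may be
reached along many paths. Minima can be. Given numbers $\xi_1,\dots,\xi_N$, one
pass in topological or reverse topological order computes $\min_{i\in g_v}\xi_i$
for all $v$, or $\min_{v:\,i\in g_v}\xi_v$ for all $i$, in time $O(m)$. We call
such a pass a \emph{sweep}.

If $c\ge0$ and the $e_v$ are independent standard exponential variables, then
$\min_{v:\,i\in g_v}e_v/c_v$ is exponential with rate $(Ac)_i$. The sum of $K$
independent copies is distributed as $\Gamma_K/(Ac)_i$, where $\Gamma_K$ is a
gamma variable of shape $K$. The Chernoff bound gives
\begin{equation}\label{eq:gamma}
\Pr\big(|\Gamma_K/K-1|>t\big)\le2e^{-Kt^2/4},\qquad 0<t\le1 .
\end{equation}
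Dividing $K$ by this sum is \emph{Cohen's estimator} \cite{cohen}. With
$K=\lceil16\eps^{-2}\log(2N/p)\rceil$ sweeps, it returns a vector
$\approx_\eps Ac$ with probability at least $1-p$. The same holds for $A^\top c$.
Using this accuracy at every iteration would be too costly. However, the second
moment of an exponential variable of rate $S$ is $2/S^2$, which is exactly the
nonlinearity in \eqref{eq:Q}. Algorithm~\ref{alg:est} uses this to produce a crude
but unbiased estimate of $Q(\mu)$.

\begin{algorithm}[htbp]
\caption{Unbiased estimate of $Q(\mu)$ from $2K$ sweeps}\label{alg:est}
\begin{algorithmic}[1]
\REQUIRE $\cD,b,\mu,K$
\STATE Draw independent standard exponentials $e^t_0,\dots,e^t_N$ and
$f^t_1,\dots,f^t_N$, for $t=1,\dots,K$
\STATE $Y_i\gets\sum_{t=1}^K\min\{e^t_0,\ \min_{v:\,i\in g_v}e^t_v/\mu_v\}$ for
all $i$
\STATE $c_i\gets b_i^2Y_i^2/(K(K+1))$ for all $i$
\STATE $Z_v\gets\sum_{t=1}^K\min_{i\in g_v}f^t_i/c_i$ for all $v$
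\STATE \textbf{Output:} $\hat Q_v=(K-1)/Z_v$ for all $v$
\end{algorithmic}
\end{algorithm}

The second obstacle is that stochastic mirror descent controls only the objective
value, and $F$ is almost blind to coordinates where $x_v$ is small. We therefore
work in stages. Stage $j$ starts at a point $a^j$ and adds the term
$\sigma\norm{x-a^j}_1$ to the objective, where it stays for all later stages. In
each coordinate the stage uses the following mirror map, centered at its starting
value $a$:
\begin{equation}\label{eq:chi}
\chi_a(\theta)=\begin{cases}
a+r(e^\theta-1),&\theta\ge0,\\[2pt]
a^2/\big(a+r(e^{-\theta}-1)\big),&\theta\le0 .
\end{cases}
\end{equation}
Here $r>0$ is tiny. With this map, the effect of the noise is proportional to the
distance traveled during the stage, so it shrinks together with the optimality
gap. As a result, stages of equal length halve the gap.

The third obstacle is that the loads are unbounded, whereas the stepsize must be
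small compared with the inverse square of the largest load. For LOG, the iteration
keeps the loads logarithmic by itself. For GL, we query the loads at a corrected
point $x$ lying above the mirror iterate $y$.

Given an accuracy $\eps\in(0,1]$ and a failure probability $p\in(0,1)$, set
\begin{equation}\label{eq:par}
\begin{gathered}
r=\frac{p\eps\delta}{128N},\qquad
B=\Big\lceil\log\frac{100U^2}{\eps\delta r}\Big\rceil,\qquad J=2B,\qquad L=160B,\\
\sigma=\frac{\eps}{10B},\qquad \eta=\frac{\sigma}{80L^2},\qquad
\kappa=2\eta L,\qquad T=\Big\lceil\frac{8B}{\eta\sigma}\Big\rceil .
\end{gathered}
\end{equation}
Let $K$ be the least integer with $4Ne^{-K/400}\le\min\{\eta^2/16,\ p/(4TJ)\}$.
Then $B\ge10$, $(J+1)\sigma\le\eps/4$, $\eta\le\kappa\le10^{-6}$ and $K=O(B)$. The
complete method is Algorithm~\ref{alg:main}.

\begin{algorithm}[htbp]
\caption{Recentered mirror descent to find $x$ with $\ell(x)\approx_\eps\one$}
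\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\cD,b,w,\delta,\eps,p$
\STATE $x\gets U\one$
\FOR{$j=1,\dots,J$}
\STATE $a^j\gets x$, \ $y\gets x$, \ $\theta\gets0$; \ draw $k_j$ uniformly from
$\{T,\dots,2T-1\}$
\FOR{$k=1,\dots,k_j$}
\STATE Run Algorithm~\ref{alg:est} at $\mu=\mu(x)$, and set
$\hat\ell_v\gets(\mu_v\hat Q_v+\delta)/x_v$ for all $v$
\STATE $\theta\gets\theta+\eta\big(\hat\ell-\one-\sigma\sum_{i=1}^j
\sign(x-a^i)\big)$
\STATE $y_v\gets\chi_{a^j_v}(\theta_v)$ for all $v$
\STATE LOG: \ $x\gets y$
\STATE GL: \ for all $v$, \ $x_v\gets e^\kappa x_v$ if $\hat\ell_v>8$, and
$x_v\gets\max\{y_v,e^{-\kappa}x_v\}$ otherwise
\ENDFOR
\ENDFOR
\STATE \textbf{Output:} $a^{J+1}=x$
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}\label{sec:conv}
We first analyze Algorithm~\ref{alg:main}, and then convert its output into a
proximal point.

\subsection{Rate of convergence}
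We begin with the estimator.

\begin{lemma}\label{lem:est}
Suppose $q:=4Ne^{-K/400}\le1/2$. The event
$\cA=\{Q(\mu)/2\le\hat Q\le2Q(\mu)\}$ has probability at least $1-q$, and
$|\E[\hat Q_v\mid\cA]-Q_v(\mu)|\le4\sqrt q\,Q_v(\mu)$ for all $v$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:est}.\end{proof}

For the analysis, consider the \emph{conditioned run} of
Algorithm~\ref{alg:main}, in which every call to Algorithm~\ref{alg:est} is
repeated until $\cA$ holds. It coincides with the actual run except with
probability at most $2TJq\le p/2$. At every step of the conditioned run,
\begin{equation}\label{eq:oracle}
\tfrac12\ell(x)\le\hat\ell\le2\ell(x),\qquad
\big|\E[\hat\ell\mid\text{past}]-\ell(x)\big|\le\eta\,\ell(x).
\end{equation}
The next lemma shows that the iterates stay in the box $\cX=[\delta/4,4U]^N$. The
a priori bound on the loads in this box is $4U/\delta$, but along the iterates
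they are only logarithmic.

\begin{lemma}\label{lem:bounded}
Throughout the conditioned run, we have $x,y\in\cX$, $y\le x$,
$\norm\theta_\infty\le B$ and $\ell(x)\le L\one$. Moreover, $\ell_v(x)\ge3$
whenever $x_v>y_v$. This remains true if a stage is continued to $2T$ steps.
\end{lemma}
\begin{proof}See Appendix~\ref{app:bounded}.\end{proof}

Define the objective of stage $j$ and the gap at the end of that stage by
\[
H_j(x)=F(x)+\sigma\sum_{i=1}^j\norm{x-a^i}_1,\qquad
\Delta_j=H_j(a^{j+1})-\min_{\cX}H_j ,
\]
so that $H_0=F$. The expected gaps decrease geometrically, down to a negligible
level.

\begin{lemma}\label{lem:half}
In the conditioned run,
$\E[\Delta_j\mid a^1,\dots,a^j]\le\frac12(\Delta_{j-1}+\sigma Nr)$ for
$1\le j\le J$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:half}.\end{proof}

After $J$ stages the gap is small enough to control even the smallest coordinate,
while the added terms have changed each partial derivative by at most $\eps/4$.

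\begin{theorem}\label{thm:stat}
For both penalties, Algorithm~\ref{alg:main} runs in time $O(m\eps^{-2}B^7)$ and
space $O(m+NB)$. With probability at least $1-p$, its output $x$ satisfies
$\ell(x)\approx_\eps\one$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:stat}.\end{proof}

\subsection{Complexity of the proximal operators}
For LOG, we set the tiny multipliers to zero, estimate $A\mu$ by a vector $\hat t$
with Cohen's estimator, and return $\beta_i=b_i\hat t_i/(1+\hat t_i)$. This gives
the main result.

\begin{theorem}\label{thm:log}
Let $\cD$ be any DAG of size $m$. Let $w>0$, $\lambda>0$, $b\in\R^d$ and
$\eps,p\in(0,1)$, and put $W=2+\norm b/(\lambda\min_vw_v)$. In time
\[
O\Big(d+\frac{m}{\eps^2}\log^7\frac{NW}{\eps p}\Big)
\]
one can compute a vector $\beta$ that, with probability at least $1-p$, is an
$\eps$-solution of \eqref{eq:prox} for $\Omega^w_{\LOG}$. If no block of $b$ is
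zero, then $\beta$ obeys the strong hierarchy exactly.
\end{theorem}
\begin{proof}See Appendix~\ref{app:prox}.\end{proof}

The nonzero coordinates of a GL solution can decay exponentially with the depth
\cite{yanbien}. For this penalty we allow a small additive error.

\begin{theorem}\label{thm:gl}
Let $\cD,w,\lambda,b,\eps,p$ be as above, and let $\zeta\in(0,1)$. In time
$O\big(d+m\eps^{-2}\log^7\frac{2N}{\eps\zeta p}\big)$ one can compute a vector
$\beta$ with the following property. With probability at least $1-p$, there are
$\tilde w\approx_\eps w$ and $u\approx_\eps\beta$ such that
$\norm{u-\prox_{\lambda\Omega^{\tilde w}_{\GL}}(b)}\le\zeta\norm b$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:prox}.\end{proof}

\begin{remark}
The rate constant discussed in \cite{source} deteriorates as the hierarchy gets
deeper. Here, for given $W$, $\eps$ and $p$, the number of sweeps depends on the
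graph only through $\log N$. A sweep can be carried out layer by layer, so a DAG
with $h$ layers needs parallel time $\tilde O(h\eps^{-2})$.
\end{remark}

\begin{remark}
The weights $w_v=|g_v|^{1/2}$ need not be supplied. Cohen's estimator gives
$\hat w\approx_\eps w$ within the same time, and an $\eps$-solution for $\hat w$
is a $2\eps$-solution for $w$.
\end{remark}

\section{Two applications}\label{sec:app}

\subsection{Learning with a smooth convex loss}
Analyses of inexact proximal methods usually ask for increasing accuracy as the
iterations proceed. This would be expensive here. The multiplicative form of
Definition~\ref{def:sol} makes it unnecessary.

\begin{theorem}\label{thm:learn}
Let $\cL$ be convex with an $M$-Lipschitz gradient, and let
$\Omega=\Omega^w_{\LOG}$. Set $\beta^0=0$. For $t=0,\dots,k-1$, let $\beta^{t+1}$
be the output of Theorem~\ref{thm:log} at $b^t=\beta^t-\nabla\cL(\beta^t)/M$, with
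parameters $\lambda/M$, $\eps$ and $p/k$. With probability at least $1-p$, the
average $\bar\beta=\frac1k\sum_{t=1}^k\beta^t$ satisfies
\[
\cL(\bar\beta)+e^{-4\eps}\lambda\Omega(\bar\beta)\le
\cL(z)+e^{2\eps}\lambda\Omega(z)+\frac{M\norm z^2}{2k}
\qquad\text{for all }z\in\R^d .
\]
Each iteration costs one gradient of $\cL$ and time $\tilde O(d+m\eps^{-2})$, with
$W\le2+k\norm{\nabla\cL(0)}/(\lambda\min_vw_v)$ in the logarithm.
\end{theorem}
\begin{proof}See Appendix~\ref{app:learn}.\end{proof}

\subsection{Counting ancestors, and the dependence on the accuracy}
The proximal operator can in turn be used to count ancestors. This limits how far
Theorem~\ref{thm:log} can be improved. The \emph{orthogonal vectors} problem asks,
given two lists of $s$ vectors in $\{0,1\}^D$, whether some vector of the first
list is orthogonal to some vector of the second. An algorithm for it with running
time $s^{2-\gamma}D^{O(1)}$, $\gamma>0$, would contradict the (randomized) strong
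exponential time hypothesis \cite{williams}.

\begin{theorem}\label{thm:hard}
Suppose an algorithm returns an $\eps$-solution for LOG with probability at least
$0.9$ in time $\mathcal T(m,\eps)$, on DAGs of size at most $m$ with one variable
per node, $\lambda=1$, $w\ge\one$, and all entries of $w$ and $b$ of size $O(m)$.
\begin{enumerate}
\item[(a)] For $\eps\le1/10$, all the numbers $|\anc(v)|$ in a DAG of size $m$ can
be estimated with relative error at most $100\eps$, with probability at least
$0.8$, in time $\mathcal T(5m,\eps)+O(m\log m)$.
\item[(b)] If $\mathcal T(m,\eps)=O(m^{c_1}\eps^{-c_2})$ with $c_1,c_2\ge0$ and
$c_1+c_2<2$, then orthogonal vectors can be solved in randomized time
$s^{2-\gamma}D^{O(1)}$ for some $\gamma>0$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:hard}.\end{proof}

By (a), lowering the exponent of $1/\eps$ in Theorem~\ref{thm:log} would improve
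on Cohen's estimator. By (b), if orthogonal vectors requires time $s^{2-o(1)}$,
then no algorithm computes $\eps$-solutions in time
$m^{2-\gamma}\log^{O(1)}(1/\eps)$. In this sense, a linear rate and a
subquadratic cost cannot be obtained together.

\section{Concluding remarks}\label{sec:end}
At fixed accuracy, both convex penalties for hierarchical sparsity can be applied
in time nearly linear in the size of the hierarchy, however large its transitive
closure. For LOG, the selected variables are exactly those of a problem with nearly
the same weights. The results are theoretical. The constants in \eqref{eq:par} and
the seventh power of the logarithm were chosen to keep the proofs short, and we
make no claim about practical running times. When the groups fit in memory and
high accuracy is needed, linearly convergent methods such as that of \cite{source}
remain the natural choice. We leave open the gap between the upper bound
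$m\eps^{-2}$ and the conditional lower bound, which is essentially $m\eps^{-1}$.

\begin{thebibliography}{99}\small

\bibitem{allenzhu} Z. Allen-Zhu. How to make the gradients small stochastically:
even faster convex and nonconvex SGD. \emph{NeurIPS}, 2018.

\bibitem{ak} B. Awerbuch and R. Khandekar. Stateless distributed gradient descent
for positive linear programs. \emph{SIAM J. Comput.}, 38(6), 2009.

\bibitem{bachhkl} F. Bach. High-dimensional non-linear variable selection through
hierarchical kernel learning. arXiv:0909.0844, 2009.

\bibitem{bach} F. Bach, R. Jenatton, J. Mairal and G. Obozinski. Optimization with
sparsity-inducing penalties. \emph{Found. Trends Mach. Learn.}, 4(1), 2012.

\bibitem{bai} Y. Bai, C. Poon and J. Liang. Adaptive dimension reduction for
overlapping group sparsity. arXiv:2601.20697, 2026.

\bibitem{borassi} M. Borassi. A note on the complexity of computing the number of
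reachable vertices in a digraph. \emph{Inform. Process. Lett.}, 116(10), 2016.

\bibitem{cohen} E. Cohen. Size-estimation framework with applications to
transitive closure and reachability. \emph{J. Comput. System Sci.}, 55(3), 1997.

\bibitem{cutkosky} A. Cutkosky and F. Orabona. Black-box reductions for
parameter-free online learning in Banach spaces. \emph{COLT}, 2018.

\bibitem{davis} D. Davis and D. Drusvyatskiy. Complexity of finding
near-stationary points of convex functions stochastically. arXiv:1802.08556, 2018.

\bibitem{dfo} J. Diakonikolas, M. Fazel and L. Orecchia. Width-independence beyond
linear objectives: distributed fair packing and covering algorithms.
arXiv:1808.02517, 2018.

\bibitem{dk} J. Diakonikolas and G. Kornowski. Nearly-tight oracle complexity of
packing and covering linear programs. arXiv:2611.30805, 2026.

\bibitem{ekeland} I. Ekeland. On the variational principle. \emph{J. Math. Anal.
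Appl.}, 47, 1974.

\bibitem{foster} D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan and
B. Woodworth. The complexity of making the gradient small in stochastic convex
optimization. \emph{COLT}, 2019.

\bibitem{jacob} L. Jacob, G. Obozinski and J.-P. Vert. Group lasso with overlap
and graph lasso. \emph{ICML}, 2009.

\bibitem{jenatton} R. Jenatton, J. Mairal, G. Obozinski and F. Bach. Proximal
methods for hierarchical sparse coding. \emph{J. Mach. Learn. Res.}, 12, 2011.

\bibitem{kivinen} J. Kivinen and M. Warmuth. Exponentiated gradient versus
gradient descent for linear predictors. \emph{Inform. and Comput.}, 132(1), 1997.

\bibitem{liu} Q. Liu, M. Purohit, Z. Svitkina, E. Vee and J. Wang. Scheduling with
communication delay in near-linear time. arXiv:2108.02770, 2021.

\bibitem{mairal} J. Mairal, R. Jenatton, G. Obozinski and F. Bach. Convex and
network flow optimization for structured sparsity. \emph{J. Mach. Learn. Res.},
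12, 2011.

\bibitem{obozinski} G. Obozinski, L. Jacob and J.-P. Vert. Group lasso with
overlaps: the latent group lasso approach. arXiv:1110.0413, 2011.

\bibitem{villa} S. Villa, L. Rosasco, S. Mosci and A. Verri. Proximal methods for
the latent group lasso penalty. \emph{Comput. Optim. Appl.}, 58(2), 2014.

\bibitem{williams} R. Williams. A new algorithm for optimal 2-constraint
satisfaction and its implications. \emph{Theoret. Comput. Sci.}, 348, 2005.

\bibitem{yanbien} X. Yan and J. Bien. Hierarchical sparse modeling: a choice of
two group lasso formulations. \emph{Statist. Sci.}, 32(4), 2017.

\bibitem{young} N. Young. Nearly linear-work algorithms for mixed packing/covering
and facility-location linear programs. arXiv:1407.3015, 2014.

\bibitem{source} D. Zhang, Y. Liu and S. Davanloo Tajbakhsh. A first-order
optimization algorithm for statistical learning with hierarchical sparsity
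structure. arXiv:2001.03322, 2020.

\bibitem{zhao} P. Zhao, G. Rocha and B. Yu. The composite absolute penalties
family for grouped and hierarchical variable selection. \emph{Ann. Statist.},
37(6A), 2009.

\end{thebibliography}

\appendix

\section{Proofs of Lemmas~\ref{lem:kkt} and \ref{lem:load}}\label{app:basic}
Write $u=u(\mu)$ and $Q=Q(\mu)$. By \eqref{eq:Q},
\begin{equation}\label{eq:split}
b-u=\sum_v\mu_vu_{g_v},\qquad \ip{b-u,u}=\sum_v\mu_vQ_v .
\end{equation}

\emph{Lemma~\ref{lem:kkt}.} Since $\norm{u_{g_v}}\le w_v$ for all $v$, the
Cauchy--Schwarz inequality gives $\ip{u,z}\le\Omega^w_{\LOG}(z)$ for all $z$. The
decomposition in \eqref{eq:split} gives
\[
\Omega^w_{\LOG}(b-u)\le\sum_v\mu_vw_v\sqrt{Q_v}=\sum_v\mu_vQ_v=\ip{u,b-u}.
\]
Hence $u\in\partial\Omega^w_{\LOG}(b-u)$, which is the optimality condition for
\eqref{eq:prox}. \qed

\medskip
\emph{Lemma~\ref{lem:load}.} For LOG, $1/(1+(A\mu)_i)$ is a convex function of an
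affine function of $x$. For GL,
\[
\frac1{1+\sum_{v:\,i\in g_v}w_v^2/x_v}
=\min\Big\{t_0^2+\sum_{v:\,i\in g_v}\frac{t_v^2x_v}{w_v^2}:\
t_0+\sum_{v:\,i\in g_v}t_v=1\Big\}
\]
is a minimum of affine functions of $x$, hence concave. So $F$ is convex in both
cases.

For $i\in g_v$ we have $(A\mu)_i\ge\mu_v$. Thus
$\mu_vQ_v\le\norm b^2\mu_v/(1+\mu_v)^2\le\norm b^2$, which proves (a).

If $\mu'\ge e^{-t}\mu$, then $1+(A\mu')_i\ge e^{-t}(1+(A\mu)_i)$, so
$Q(\mu')\le e^{2t}Q(\mu)$. In particular, $x'\approx_tx$ implies
$\mu'\approx_t\mu$ and $Q(\mu')\approx_{2t}Q(\mu)$. Now (b) follows from
\eqref{eq:load}. For LOG we have $\ell_v=Q_v/w_v^2+\delta/x_v$, which gives (c).
For GL we have $\ell_v=w_v^2Q_v/x_v^2+\delta/x_v$, which gives (d). \qed

\section{Proof of Lemma~\ref{lem:est}}\label{app:est}
The variable $Y_i$ is distributed as $\Gamma_K/(1+(A\mu)_i)$. So $c_i$ is
distributed as $u_i^2\Gamma_K^2/(K(K+1))$, and
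\[
\E c_i=u_i^2,\qquad \E c_i^2=\frac{(K+2)(K+3)}{K(K+1)}\,u_i^4 .
\]
Let $S_v=\sum_{i\in g_v}c_i$. Given $c$, the estimate $\hat Q_v$ is distributed as
$(K-1)S_v/\Gamma_K$. Its conditional mean is $S_v$, and its conditional second
moment is $\frac{K-1}{K-2}S_v^2$. The assumption $q\le1/2$ forces $K\ge20$. Hence
$\E\hat Q_v=Q_v$, and Minkowski's inequality gives $\E\hat Q_v^2\le4Q_v^2$. No
independence between different nodes is needed.

By \eqref{eq:gamma} and a union bound, with probability at least $1-q$ all of the
at most $2N$ gamma variables involved lie in $[0.9K,1.1K]$. In that case
$0.77u_i^2\le c_i\le1.21u_i^2$ and $0.86S_v\le\hat Q_v\le1.12S_v$, so $\cA$ holds.
Finally, by unbiasedness and the Cauchy--Schwarz inequality,
\[
\big|\E[\hat Q_v-Q_v\mid\cA]\big|
=\frac{|\E[(\hat Q_v-Q_v)1_{\cA^c}]|}{\Pr(\cA)}
\le\frac{2Q_v\sqrt q}{1-q}\le4\sqrt q\,Q_v .
\]
\qed

\section{Proof of Lemma~\ref{lem:bounded}}\label{app:bounded}
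\emph{The mirror map.} Let $a\in[\delta/4,4U]$, so that $a\ge r$, and write
$\chi=\chi_a$. This function is continuously differentiable, $\chi(0)=a$, and
\begin{equation}\label{eq:chider}
0<\chi'\le\min\{\chi,\ |\chi-a|+r\}.
\end{equation}
Indeed, for $\theta\ge0$ we have $\chi'=\chi-a+r$. For $\theta\le0$, put
$s=r(e^{-\theta}-1)$. Then $\chi'=\chi\cdot(s+r)/(a+s)$. This is at most $\chi$,
and it is also at most $a(s+r)/(a+s)\le(a-\chi)+r$. In particular, $\log\chi$ is
increasing and $1$-Lipschitz. Solving \eqref{eq:chi} for $\theta$ shows that
\begin{equation}\label{eq:range}
\chi(\theta)\in[\delta/4,4U]\quad\Longrightarrow\quad
e^{|\theta|}\le1+\frac{64U^2}{\delta r}\le e^B .
\end{equation}

\emph{The induction.} We argue by induction over the steps, adding two claims. For
LOG, every stage starts with $\ell(x)\le(L/2)\one$. For GL, $\ell(x)\le20\cdot\one$
at all times. The initial point $U\one$ has loads at most $1$ by
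Lemma~\ref{lem:load}(a). Resetting $y=x$ and $\theta=0$ at the start of a stage
preserves all the claims.

Suppose the claims hold up to the current step, and mark the next iterate by $+$.
The sign terms in line~6 contribute at most $J\sigma\le1/4$ in absolute value. By
\eqref{eq:oracle},
\begin{equation}\label{eq:step}
\eta(\hat\ell_v-\tfrac54)\le\theta_v^+-\theta_v\le\eta(\hat\ell_v-\tfrac34),
\qquad |\theta_v^+-\theta_v|\le\kappa,\qquad y^+\approx_\kappa y .
\end{equation}
If $y_v$ increases, then $\hat\ell_v>3/4$, so $\ell_v(x)>3/8$ and
$y_v\le x_v<8U/3$. If $y_v$ decreases, then $\hat\ell_v<5/4$, so $\ell_v(x)<5/2$.
In the latter case the induction hypothesis gives $y_v=x_v$, and $x_v>2\delta/5$.
Therefore $y^+\in\cX$, and $\norm{\theta^+}_\infty\le B$ by \eqref{eq:range}. It
remains to treat $x^+$ and its loads.

\emph{The LOG penalty.} Here $x=y$. By \eqref{eq:step}, $x^+\ge e^{-2\eta}x$. So
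by Lemma~\ref{lem:load}(c), a load grows by a factor of at most $e^{4\eta}$ per
step. Let $\tau=\lceil1/(8\eta)\rceil\le T$. Over $\tau$ steps, a load grows by a
factor of less than $2$. In particular, all loads are at most $L$ during the first
$\tau$ steps of the stage.

Now let $x^+$ be iterate number $k\ge\tau$ of the stage, and suppose
$\ell_v(x^+)>L/2$. Then $\ell_v>L/4$, and hence $\hat\ell_v>L/8$, at each of the
preceding $\tau$ iterates. By \eqref{eq:step}, over these steps $\theta_v$ has
increased by more than
\[
\tau\eta\,(L/8-5/4)\ge(20B-5/4)/8>2B .
\]
This contradicts $|\theta_v|\le B$. So the loads are at most $L/2$ from iterate
$\tau$ on, and in particular at the start of the next stage.

\emph{The GL penalty.} Since $y^+\le e^\kappa y\le e^\kappa x$, line~9 gives
$x^+\ge y^+$ and $x^+\approx_\kappa x$. By Lemma~\ref{lem:load}(b), each load
changes by a factor of at most $e^{4\kappa}\le5/4$.

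Suppose $\hat\ell_v>8$. Then $\ell_v(x)>4$, so $x_v<U/4$, $x_v^+\le4U$ and
$\ell_v(x^+)\ge3$. Since $x_v^+=e^\kappa x_v$, Lemma~\ref{lem:load}(d) gives
$\ell_v(x^+)\le\ell_v(x)\le20$.

Suppose $\hat\ell_v\le8$. Then $\ell_v(x)\le16$, so $\ell_v(x^+)\le20$. Also
$x_v^+\le\max\{y_v^+,x_v\}\le4U$. If $x_v^+>y_v^+$, then $x_v^+=e^{-\kappa}x_v$
and $x_v>e^\kappa y_v^+\ge y_v$. Lemma~\ref{lem:load}(d) and the induction
hypothesis then give $\ell_v(x^+)\ge\ell_v(x)\ge3$. \qed

\section{Proof of Lemma~\ref{lem:half}}\label{app:half}
Condition on $a^1,\dots,a^j$, and write $a=a^j$ and $\Delta=\Delta_{j-1}$. Let $z$
minimize $H_j$ on $\cX$, and put $R(x)=H_j(x)-H_j(z)$. We have
$H_j(z)\le H_j(a)=H_{j-1}(a)$. Therefore, for all $x\in\cX$,
\begin{equation}\label{eq:ekeland}
\sigma\norm{x-a}_1=H_j(x)-H_{j-1}(x)
\le R(x)+H_{j-1}(a)-\min_{\cX}H_{j-1}=R(x)+\Delta .
\end{equation}
In particular, $\sigma\norm{z-a}_1\le\Delta$.

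Continue the stage to $2T$ steps, with iterates $x^0=a,x^1,\dots,x^{2T}$. These
are independent of $k_j$. Consider the potential
\[
\Psi(\theta)=\sum_v\int_0^{\theta_v}\big(\chi_{a_v}(t)-z_v\big)\,dt .
\]
We have $\Psi(0)=0$ and $\int_0^{\theta_v}(\chi_{a_v}(t)-a_v)\,dt\ge0$. Since
$\norm\theta_\infty\le B$, at every step
\begin{equation}\label{eq:psilow}
\Psi(\theta)\ge-B\norm{z-a}_1\ge-B\Delta/\sigma .
\end{equation}

Consider one step. Let
$G=\one-\ell(x)+\sigma\sum_{i\le j}\sign(x-a^i)\in\partial H_j(x)$, and let
$\hat G$ be the same vector with $\hat\ell$ in place of $\ell(x)$. Then
$\theta^+=\theta-\eta\hat G$. By \eqref{eq:chider}, the logarithm of
$|\chi_{a_v}-a_v|+r$ is $1$-Lipschitz. Hence $\chi_{a_v}'\le2(|y_v-a_v|+r)$
between $\theta_v$ and $\theta_v^+$. Taylor's formula and \eqref{eq:step} give
\[
\Psi(\theta^+)-\Psi(\theta)\le-\eta\ip{\hat G,y-z}
+\kappa^2\big(\norm{y-a}_1+Nr\big).
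\]
By \eqref{eq:oracle} and Lemma~\ref{lem:bounded}, the conditional mean of $\hat G$
differs from $G$ by at most $\eta L$ in each coordinate. Also
$\eta L+\kappa^2/\eta\le5\eta L^2=\sigma/16$. Using
$\norm{y-z}_1\le\norm{y-a}_1+\norm{z-a}_1$, we obtain
\[
\tfrac1\eta\E[\Psi(\theta^+)-\Psi(\theta)\mid\text{past}]
\le-\ip{G,y-z}+\tfrac\sigma{16}\big(\norm{y-a}_1+\norm{z-a}_1+Nr\big).
\]
Wherever $x_v>y_v$, Lemma~\ref{lem:bounded} gives $G_v\le5/4-3<-1$. By convexity,
\[
\ip{G,y-z}=\ip{G,x-z}-\ip{G,x-y}\ge R(x)+\norm{x-y}_1 .
\]
Combine the last two displays with $\norm{y-a}_1\le\norm{x-a}_1+\norm{x-y}_1$ and
\eqref{eq:ekeland}. This gives
\[
\tfrac1\eta\E[\Psi(\theta^+)-\Psi(\theta)\mid\text{past}]
\le-\tfrac{15}{16}R(x)+\tfrac1{16}(2\Delta+\sigma Nr).
\]
Average over the $2T$ steps, and use \eqref{eq:psilow} together with
$B/(2T\eta\sigma)\le1/16$. With $\bar R=\frac1{2T}\sum_{k=0}^{2T-1}\E R(x^k)$, we
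get $15\bar R\le3\Delta+\sigma Nr$. Since $R\ge0$ on $\cX$ and $k_j$ is uniform on
$\{T,\dots,2T-1\}$,
\[
\E\Delta_j=\E R(x^{k_j})\le2\bar R\le\tfrac12(\Delta+\sigma Nr).
\]
\qed

\section{Proof of Theorem~\ref{thm:stat}}\label{app:stat}
There are at most $2TJ=O(B^6\eps^{-2})$ steps, and each costs $O(mK+NJ)=O(mB)$.
Besides the graph, only the $J$ centers and $O(1)$ other vectors are stored.

It remains to show that the conditioned run succeeds with probability at least
$1-p/2$. At $a^1=U\one$ we have $0\le\nabla F\le\one$, so $\Delta_0\le NU$ by
convexity. Also $2^J=4^B\ge Be^B\ge U/(\sigma r)$. Lemma~\ref{lem:half} therefore
gives
\[
\E\Delta_J\le2^{-J}NU+\sigma Nr\le2\sigma Nr=\sigma p\eps\delta/64 .
\]
By Markov's inequality, $\Delta_J\le\sigma\eps\delta/32$ with probability at least
$1-p/2$. Assume this holds.

Let $x=a^{J+1}$ be the output, and let $z$ minimize
$H_{J+1}=H_J+\sigma\norm{\cdot-x}_1$ on $\cX$. As in \eqref{eq:ekeland},
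$\norm{z-x}_1\le\Delta_J/\sigma\le\eps\delta/32$. All coordinates of $x$ and $z$
are at least $\delta/4$, so $x\approx_{\eps/8}z$. By Lemma~\ref{lem:load}(b),
$\ell(x)\approx_{\eps/2}\ell(z)$.

The one-sided partial derivatives of $H_{J+1}$ in coordinate $v$ differ from
$1-\ell_v$ by at most $(J+1)\sigma\le\eps/4$. If $\ell_v(z)>1+\eps/4$, then
$z_v<U$ by Lemma~\ref{lem:load}(a), and increasing $z_v$ lowers $H_{J+1}$ within
$\cX$. If $\ell_v(z)<1-\eps/4$, then $z_v>\delta$, and decreasing $z_v$ does the
same. Both contradict the choice of $z$. Thus $|\ell_v(z)-1|\le\eps/4$ for all
$v$. It follows that $\ell(z)\approx_{\eps/2}\one$, and so
$\ell(x)\approx_\eps\one$. \qed

\section{Proofs of Theorems~\ref{thm:log} and \ref{thm:gl}}\label{app:prox}
Absorb $\lambda$ into $w$. We may assume $b\ne0$.

\emph{Theorem~\ref{thm:log}.} Scale $b$ and $w$ by a common factor so that
$\min_vw_v=1$. Run Algorithm~\ref{alg:main} with accuracy $\eps_0=\eps/4$, failure
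probability $p/2$ and $\delta=\eps_0^2/N$. Then $B=O(\log\frac{NW}{\eps p})$.
Suppose the output satisfies $\ell(x)\approx_{\eps_0}\one$. Let $\mu_v=x_v/w_v^2$,
and define
\[
\bar\mu_v=\begin{cases}\mu_v,&x_v\ge\delta/\eps_0,\\ 0,&\text{otherwise.}
\end{cases}
\]
The discarded multipliers sum to at most $N\delta/\eps_0=\eps_0$. Hence
\[
1+(A\bar\mu)_i\le1+(A\mu)_i\le e^{\eps_0}\big(1+(A\bar\mu)_i\big),
\]
and so $Q(\mu)\le Q(\bar\mu)\le e^{2\eps_0}Q(\mu)$. Recall that
$\ell_v=Q_v(\mu)/w_v^2+\delta/x_v$. For every $v$ this gives
$Q_v(\bar\mu)\le e^{3\eps_0}w_v^2$. If $\bar\mu_v>0$, it also gives
\[
Q_v(\bar\mu)\ge(e^{-\eps_0}-\eps_0)w_v^2\ge(1-2\eps_0)w_v^2\ge e^{-3\eps_0}w_v^2 ,
\]
where the last step uses $\eps_0\le1/4$.

Define $\tilde w_v=Q_v(\bar\mu)^{1/2}$ if $\bar\mu_v>0$, and
$\tilde w_v=\max\{w_v,Q_v(\bar\mu)^{1/2}\}$ otherwise. These weights are used only
in the proof. They satisfy $\tilde w\approx_\eps w$. By Lemma~\ref{lem:kkt}, the
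proximal point $\tilde\beta$ for $\tilde w$ is given by
\[
\tilde\beta_i=\frac{t_i}{1+t_i}\,b_i,\qquad
b_i-\tilde\beta_i=\frac{b_i}{1+t_i},\qquad t=A\bar\mu .
\]
Cohen's estimator returns $\hat t\approx_\eps t$ with probability at least
$1-p/2$, within the stated time. The logarithms of $t/(1+t)$ and $1/(1+t)$ are
$1$-Lipschitz functions of $\log t$. So $\beta_i=b_i\hat t_i/(1+\hat t_i)$ is an
$\eps$-solution. Finally, the set $\{i:\hat t_i>0\}=\{i:t_i>0\}$ is a union of
ancestor sets, which proves the last assertion. \qed

\medskip
\emph{Theorem~\ref{thm:gl}.} Run Algorithm~\ref{alg:main} with accuracy $\eps$,
failure probability $p/2$ and $\delta=\zeta^2\norm b^2/N$. Then
$B=O(\log\frac{2N}{\eps\zeta p})$. Suppose $\ell(x)\approx_\eps\one$. Put
$\mu_v=w_v^2/x_v$, $u=u(\mu)$, and
\[
\tilde w_v^2=w_v^2\ell_v(x)=\mu_v^2Q_v+\delta\mu_v .
\]
Then $\tilde w\approx_\eps w$. Write $\tilde\Omega=\Omega^{\tilde w}_{\GL}$ and
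$\tilde\beta=\prox_{\tilde\Omega}(b)$. Since $\norm{\mu_vu_{g_v}}\le\tilde w_v$,
identity \eqref{eq:split} gives $\ip{b-u,z}\le\tilde\Omega(z)$ for all $z$. It
also gives
\[
\tilde\Omega(u)=\sum_v\sqrt{\mu_v^2Q_v^2+\delta\mu_vQ_v}
\le\sum_v\big(\mu_vQ_v+\tfrac\delta2\big)=\ip{b-u,u}+\tfrac{N\delta}2 .
\]
As $b-\tilde\beta\in\partial\tilde\Omega(\tilde\beta)$, we obtain
\[
\ip{b-\tilde\beta,u-\tilde\beta}\le\tilde\Omega(u)-\tilde\Omega(\tilde\beta)
\le\ip{b-u,u-\tilde\beta}+\tfrac{N\delta}2 .
\]
Thus $\norm{u-\tilde\beta}^2\le N\delta/2\le\zeta^2\norm b^2$. Compute
$\hat t\approx_\eps A\mu$ by Cohen's estimator, with failure probability $p/2$,
and return $\beta_i=b_i/(1+\hat t_i)$. Then $\beta\approx_\eps u$. \qed

\section{Proof of Theorem~\ref{thm:learn}}\label{app:learn}
With probability at least $1-p$, all $k$ calls succeed. Fix one call, and let
$\tilde w$ and $\tilde\beta$ be as in Definition~\ref{def:sol}. Put
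$\tilde\Omega=\Omega^{\tilde w}_{\LOG}$, $\xi=M(b^t-\beta^{t+1})$ and
$\tilde\xi=M(b^t-\tilde\beta)$. Since
$\tilde\xi\in\lambda\partial\tilde\Omega(\tilde\beta)$ and $\tilde\Omega$ is a
norm, we have $\ip{\tilde\xi,z}\le\lambda\tilde\Omega(z)$ for all $z$, with
equality at $z=\tilde\beta$.

Multiplying the coordinates of a vector by factors in $[0,e^\eps]$ increases a LOG
norm by a factor of at most $e^\eps$, because the same multiplication can be
applied to the latent vectors. We have $\xi\approx_\eps\tilde\xi$,
$\beta^{t+1}\approx_\eps\tilde\beta$ and $\tilde w\approx_\eps w$. Moreover,
$\xi_i\beta_i^{t+1}\ge0$ for every $i$, by the form of the output. It follows that
\[
\ip{\xi,z}\le e^{2\eps}\lambda\Omega(z),\qquad
\ip{\xi,\beta^{t+1}}\ge e^{-2\eps}\lambda\tilde\Omega(\tilde\beta)
\ge e^{-4\eps}\lambda\Omega(\beta^{t+1}).
\]
By smoothness, convexity and the identity
$\nabla\cL(\beta^t)=M(\beta^t-\beta^{t+1})-\xi$,
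\begin{align*}
\cL(\beta^{t+1})&\le\cL(z)+\ip{\nabla\cL(\beta^t),\beta^{t+1}-z}
+\tfrac M2\norm{\beta^{t+1}-\beta^t}^2\\
&=\cL(z)+\ip{\xi,z}-\ip{\xi,\beta^{t+1}}
+\tfrac M2\big(\norm{z-\beta^t}^2-\norm{z-\beta^{t+1}}^2\big).
\end{align*}
Insert the two bounds on $\xi$, sum over $t$, and apply Jensen's inequality. This
proves the stated inequality.

For the cost, the map $\beta\mapsto\beta-\nabla\cL(\beta)/M$ is nonexpansive, so
$\norm{b^t}\le\norm{\beta^t}+\norm{\nabla\cL(0)}/M$. Also
$\norm{\beta^{t+1}}\le\norm{b^t}$. Hence $\norm{b^t}\le k\norm{\nabla\cL(0)}/M$
for $t<k$, which gives the bound on $W$. \qed

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}
(a) Let $n_v=|\anc(v)|$. In time $O(m\log m)$, with probability at least $0.9$,
Cohen's estimator gives numbers $k_v$ with $4n_v\le k_v\le16n_v$ for all $v$. For
each node $v$, add two new nodes $v^-$ and $v^+$ and the edges $v^-\to v\to v^+$.
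The new DAG has size at most $5m$. Set
\[
b_{v^-}=4N,\quad b_v=0,\quad b_{v^+}=2\sqrt{k_v},\qquad
w_{v^-}=1,\quad w_v=w_{v^+}=\sqrt{k_v}.
\]
Let $\tilde w\approx_\eps w$ be arbitrary. We determine its proximal point
$\tilde\beta$. Below, $\anc$ and $\desc$ refer to the original DAG. Put
\[
\tilde n_v=\sum_{i\in\anc(v)}\tilde w_{i^-}^2\approx_{2\eps}n_v,\qquad
\rho_v=\big(\tilde w_{v^+}^2-\tilde n_v\big)^{1/2}.
\]
Since $\eps\le1/10$, we have $k_v/2\le\rho_v^2\le1.23k_v$. Define
\[
\mu_{v^+}=\frac{2\sqrt{k_v}}{\rho_v}-1\in(0,2),\qquad \mu_v=0,\qquad
\mu_{v^-}=\frac{4N}{\tilde w_{v^-}}-1-\sum_{j\in\desc(v)}\mu_{j^+}>0 .
\]
Then $u(\mu)$ has the entries $\tilde w_{v^-}$, $0$ and $\rho_v$ at $v^-$, $v$ and
$v^+$, respectively. Consequently
\[
Q_{v^-}=\tilde w_{v^-}^2,\qquad Q_v=\tilde n_v\le\tilde w_v^2,\qquad
Q_{v^+}=\tilde n_v+\rho_v^2=\tilde w_{v^+}^2 .
\]
By Lemma~\ref{lem:kkt}, $(b-\tilde\beta)_{v^+}=\rho_v$.

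Given an $\eps$-solution $\beta$, output $\hat n_v=k_v-(b-\beta)_{v^+}^2$. Using
$e^{2\eps}-1\le2.3\eps$, we get
\[
|\hat n_v-n_v|\le\big|(b-\beta)_{v^+}^2-\rho_v^2\big|+\big|\rho_v^2-(k_v-n_v)\big|
\le2.3\eps\,(\rho_v^2+k_v+n_v)\le6\eps k_v\le100\eps n_v .
\]

(b) We use the standard three-layer graph; cf.\ \cite{borassi}. It has a node for
each vector and for each coordinate. Each vector of the first list has an edge to
every coordinate in its support. Each coordinate has an edge to every vector of the
second list whose support contains it. Then $m=O(sD)$. A vector $y$ of the second
list has exactly $1+\norm y_1+s$ ancestors if it is orthogonal to no vector of the
first list, and fewer otherwise. Apply (a) with $\eps=1/(300N)$ and round the
estimates to the nearest integers. This gives all the counts exactly, in time
$O((sD)^{c_1+c_2}+sD\log(sD))$. \qed

\end{document}
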